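# Cluster functionals of regularly varying time series with a data-driven block size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limit theorems for blocks estimators of cluster indices treat the block size as deterministic, although it is often selected after looking at the data. We determine when such a selection is harmless. Let $w_n$ be the exceedance probability and $r_n$ the largest admissible block size, and consider functionals dominated by the power $\gamma\ge0$ of the cluster length. For rapidly mixing regularly varying time series, the empirical cluster processes at all admissible block sizes are uniformly equivalent if and only if
$$r_n^{2\gamma+1}w_n\min(nr_nw_n^2,\log n)\to0 .$$
For deterministic block sizes, and for sliding blocks, $\log n$ can be replaced by $1$.

We then find the exact first-order size of the largest and the smallest fluctuation over the block sizes. It passes from a Gaussian regime, through a large deviation regime, to a frozen one. Finally, we obtain a sharp threshold for the existence of a block size that separates all clusters. Below it, a data-driven choice restores consistency for large blocks, where every deterministic choice fails.

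## 1 Introduction

Large values of a stationary time series tend to arrive in clusters. Features of these clusters, such as the extremal index or the mean length, are commonly estimated by cutting the sample into blocks and treating the exceedances in each block as one cluster.

The general theory is due to Drees and Rootzén [8]; see [10, Chapter 10] for regularly varying time series. Let $\boldsymbol X$ be such a series, let $u_n\to\infty$ and put $w_n=\mathbb P(|\boldsymbol X_0|>u_n)$. For a functional $H$ and a block size $r$, the *empirical cluster measure* and the *empirical cluster process* are
$$
\widetilde{\boldsymbol\nu}^*_{n,r}(H)=\frac1{nw_n}\sum_{j=1}^{\lfloor n/r\rfloor}H(u_n^{-1}\boldsymbol X_{(j-1)r+1,jr}),\qquad
\mathbb G_{n,r}(H)=\sqrt{nw_n}\,\big\{\widetilde{\boldsymbol\nu}^*_{n,r}(H)-\mathbb E\,\widetilde{\boldsymbol\nu}^*_{n,r}(H)\big\}.
$$
For bounded $H$, the Gaussian limit of $\mathbb G_{n,r_n}(H)$ does not depend on the sequence $r_n$. Chen and Kulik [3] showed that functionals growing like a power $\mathcal L^\gamma$ of the cluster length behave differently. The classical limit holds for *small* blocks, $r_n^{2\gamma+1}w_n\to0$. Beyond that, blocks that happen to contain two clusters take over, and for *large* blocks, $r_n^{\gamma+1}w_n\to\infty$, even consistency may fail.

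Whether two neighbouring clusters share a block depends on where the grid falls. A statistician who tries many block sizes therefore has some control over this error. We ask: **how far can the estimator be moved by choosing the block size from the data, and when does the central limit theorem survive every such choice?**

Let the block size range up to $r_n$, and let $\vartheta$ be the candidate extremal index. The answer involves three quantities:
$$
\tau_n=r_n^{2\gamma+1}w_n,\qquad \lambda_n=\vartheta^2nr_nw_n^2,\qquad D_n=\log\min(r_n,n/r_n). \tag{1.1}
$$
The first is the small blocks parameter of [3]. The second is asymptotically the expected number of pairs of clusters at distance at most $r_n$. The third turns out to be the logarithm of the number of essentially different grids.

**Uniformity in the block size.** The central limit theorem survives every data-driven choice if and only if $\tau_n\min(\lambda_n,\log n)\to0$. Hence the small blocks condition does not suffice, even for the extremal index. For deterministic block sizes, and for sliding blocks with a data-driven size, $\tau_n\min(\lambda_n,1)\to0$ is enough. See Section 3.

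**The largest and the smallest fluctuation.** By choosing $r$, one can raise or lower $\mathbb G_{n,r}(\mathcal L^\gamma)$ by asymptotically $\vartheta\sqrt{\tau_n\lambda_n}\,\Psi_\pm(D_n/\lambda_n)$, and by no more. The functions $\Psi_\pm$ are explicit and are constant on $[1,\infty)$. See Section 4.1.

**Separation of clusters.** A block size close to $r_n$ that puts all clusters in different blocks exists when $\lambda_n/D_n$ has a limit below one, and does not exist when the limit is above one. See Section 4.2.

**Statistical consequences.** The bias caused by pairs of clusters is at most of order $\sqrt{\tau_n\lambda_n}$ on the scale of $\mathbb G_{n,r}$. If this quantity vanishes, the block size may be selected freely. If the bias is instead removed by a correction, selection can invalidate the limit theorem (Example 4.1.2). Sliding blocks do not have this defect.

**Earlier work.** To our knowledge, the existing Peak-over-Threshold theory deals with one deterministic sequence of block sizes at a time. In that setting disjoint and sliding blocks have the same limit [5, 7], and their difference is expanded in [4]. The closest result that is uniform in the block size is that of Zou, Volgushev and Bücher [14]. It concerns sliding block maxima, for which the process indexed by the block size is tight.

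The freezing in Section 4.1 is of the kind known from Derrida's random energy model [6]. Its proof combines a second moment bound with concentration, a device used by Frieze [9]. Separating given points by a regular grid also occurs in perfect hashing [13].

### 1.1 Structure of the paper

Section 2 fixes the notation and the assumptions. Sections 3 and 4 state the results. Section 5 proves the upper bounds by comparing blocks with runs. Section 6 reduces the statistics to a Poisson process of pairs of clusters and proves the remaining statements.

### 1.2 What is missing?

As in [3], the threshold is deterministic and $w_n$ is treated as known. We require mixing faster than any polynomial, and polynomial growth of the block sizes and of $nw_n$. The sufficient conditions cover all functionals dominated by $\mathcal L^\gamma$. Necessity and the exact constants are proved for $\mathcal L^\gamma$ itself.

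## 2 Preliminaries

### 2.1 Notation

Throughout, $\boldsymbol X$ is a stationary, regularly varying $\mathbb R^d$-valued time series with tail process $\boldsymbol Y$; see [1]. For a sequence $\boldsymbol x$, write $\boldsymbol x_{i,j}=(\boldsymbol x_i,\dots,\boldsymbol x_j)$ and $\boldsymbol x^*_{i,j}=\max_{i\le t\le j}|\boldsymbol x_t|$. Finite vectors are padded with zeros. For a random variable $T$, put $\overline T=T-\mathbb ET$. Constants $C$ may change from line to line.

### 2.2 Classes of unbounded functions

Let $T_{\min}(\boldsymbol x)$ and $T_{\max}(\boldsymbol x)$ be the first and the last index $t$ with $|\boldsymbol x_t|>1$. The cluster length is $\mathcal L=T_{\max}-T_{\min}+1$, with $\mathcal L=0$ if there is no such index. We interpret $\mathcal L^0$ as $\mathbf 1\{\mathcal L>0\}$, the extremal index functional.

For $\gamma\ge0$, the class $\mathcal H(\gamma)$ consists of the measurable, shift-invariant functionals such that $|H|\le C_H\mathcal L^\gamma$ and
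$$H(\boldsymbol x)=H(\boldsymbol x_{T_{\min}(\boldsymbol x),T_{\max}(\boldsymbol x)})\qquad\text{whenever }\mathcal L(\boldsymbol x)>0 .$$
This is the class of [3], except that we need neither continuity nor positivity.

### 2.3 Anticlustering and dependence assumptions

The admissible block sizes are $\mathcal R_n=\{r_n^-,\dots,r_n\}$. The following assumption is in force everywhere.

**Assumption 2.3.1.**

1. The $\beta$-mixing coefficients of $\boldsymbol X$ satisfy $\beta_j=O(j^{-k})$ for every $k$.
2. We have $r_nw_n\to0$. For some $\epsilon>0$ and all large $n$,
$$nw_n\ge n^\epsilon,\qquad n^\epsilon\le r_n^-\le(1-\epsilon)r_n .$$
3. The anticlustering condition holds: for all $s,t>0$,
$$\lim_{k\to\infty}\limsup_{n\to\infty}\mathbb P\Big(\max_{k\le|j|\le r_n}|\boldsymbol X_j|>u_ns\ \Big|\ |\boldsymbol X_0|>u_nt\Big)=0 .$$

The first condition covers finitely dependent sequences and geometrically ergodic Markov chains. The second gives $D_n\asymp\log n$. The third implies $\vartheta=\mathbb P(\boldsymbol Y^*_{-\infty,-1}\le1)>0$ (see [1, Proposition 4.2]) and
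$$
\mathbb P(\boldsymbol X^*_{-\ell_n,-1}\le u_n\mid|\boldsymbol X_0|>u_n)\to\vartheta\qquad\text{if }\ell_n\to\infty,\ \ell_n\le r_n. \tag{2.1}
$$

## 3 Weak convergence with a data-driven block size

Fix $\gamma\ge0$ and recall (1.1).

### 3.1 Disjoint blocks

**Theorem 3.1.1.** *The following statements are equivalent.*

*(a) $\tau_n\min(\lambda_n,\log n)\to0$.*

*(b) $\max_{r\in\mathcal R_n}|\mathbb G_{n,r}(H)-\mathbb G_{n,r_n^-}(H)|\to0$ in probability for every $H\in\mathcal H(\gamma)$.*

*(c) The convergence in (b) holds for $H=\mathcal L^\gamma$.*

Central limit theorems for one sequence of small blocks are given in [10, Theorem 10.2.1] and [3, Theorem 4.1.1]. Any such theorem transfers to random block sizes as follows. The notation $\mathbb G_{n,\widehat r_n}$ means that the function $r\mapsto\mathbb G_{n,r}$, including its centering, is evaluated at $\widehat r_n$.

**Corollary 3.1.2.** *Let $H\in\mathcal H(\gamma)$ and suppose that $\mathbb G_{n,r_n^-}(H)$ converges in distribution. If (a) holds, then $\mathbb G_{n,\widehat r_n}(H)$ has the same limit for every data-driven $\widehat r_n\in\mathcal R_n$. For $H=\mathcal L^\gamma$, condition (a) is also necessary for this conclusion.*

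### 3.2 Deterministic block sizes and sliding blocks

Define the sliding blocks statistic and its process by
$$
\widetilde{\boldsymbol\mu}^*_{n,r}(H)=\frac1{nrw_n}\sum_{t=r}^nH(u_n^{-1}\boldsymbol X_{t-r+1,t}),\qquad
\mathbb F_{n,r}(H)=\sqrt{nw_n}\;\overline{\widetilde{\boldsymbol\mu}^*_{n,r}(H)} .
$$

**Theorem 3.2.1.** *If $\tau_n\min(\lambda_n,1)\to0$, then for every $H\in\mathcal H(\gamma)$,*
$$
\max_{r\in\mathcal R_n}\mathbb E|\mathbb G_{n,r}(H)-\mathbb G_{n,r_n^-}(H)|\to0,\qquad
\mathbb E\max_{r\in\mathcal R_n}|\mathbb F_{n,r}(H)-\mathbb G_{n,r_n^-}(H)|\to0 .
$$

Thus there is a range of block sizes in which disjoint and sliding blocks are equivalent along every deterministic sequence, but only sliding blocks tolerate selection.

## 4 Extreme block sizes

In this section we assume that $r_n^-/r_n\to a\in(0,1)$.

### 4.1 The largest and the smallest fluctuation

For $z\in\mathbb R$ and $c>0$, define
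$$
\Lambda(z)=\int_0^1\Big\{\log\big(x+(1-x)e^{zx^\gamma}\big)-zx^\gamma(1-x)\Big\}\,\mathrm dx,\qquad
\Psi_\pm(c)=\inf_{z>0}\frac{c+\Lambda(\pm z)}{z}.
$$
For $\gamma=0$ we have $\Lambda(z)=\frac z2\coth\frac z2-1$, so that $\Psi_+=\Psi_-$.

**Theorem 4.1.1.** *Assume that $\lambda_n\to\infty$ and that $r_n^{2\gamma+2}w_n\ge n^\epsilon$ for some $\epsilon>0$ and all large $n$. Then, for either sign,*
$$
\max_{r\in\mathcal R_n}\pm\big\{\mathbb G_{n,r}(\mathcal L^\gamma)-\mathbb G_{n,r_n}(\mathcal L^\gamma)\big\}
=(1+o_P(1))\,\vartheta\sqrt{\tau_n\lambda_n}\;\Psi_\pm(D_n/\lambda_n). \tag{4.1}
$$

The second assumption makes clusters cut by the grid negligible. It holds for all moderate and large blocks in the sense of [3], and for the upper range of small blocks. Formula (4.1) contains three regimes.

- If $\lambda_n/D_n\to\infty$, the right-hand side is equivalent to $\vartheta\sqrt{\tau_nD_n/\{(\gamma+1)(2\gamma+3)\}}$ for both signs. This is the behaviour of a Gaussian maximum.
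- If $\lambda_n/D_n$ has a limit in $(1,\infty)$, the constant depends on $\Lambda$ beyond its quadratic term.
- If $\lambda_n\le D_n$, the constants freeze at
$$\Psi_+(1)=\frac1{\gamma+2},\qquad \Psi_-(1)=\frac1{(\gamma+1)(\gamma+2)}. \tag{4.2}$$
These values correspond to keeping all close pairs of clusters together and to splitting all of them.

**Example 4.1.2.** Let $X_j=\max(\zeta_j,\zeta_{j-1})$ with i.i.d. Pareto variables $\zeta_j$, so that $\vartheta=1/2$. Take $w_n=n^{-1/2}$, $r_n=\lfloor b\sqrt n/\log n\rfloor$ with $b>0$, and $r_n^-=\lfloor r_n/2\rfloor$. Apply the logarithmic correction of [12]:
$$\widehat\vartheta_r=-\frac{\log\{1-rw_n\widetilde{\boldsymbol\nu}^*_{n,r}(\mathcal L^0)\}}{rw_n}.$$
Since $\mathbb P(X^*_{1,r}\le u_n)=(1-w_n)^{(r+1)/2}$, replacing $\widetilde{\boldsymbol\nu}^*_{n,r}$ by its mean gives $1/2+O(1/r+w_n+r/n)$. The derivative of the correction tends to one uniformly on bounded sets. Hence, along every deterministic sequence in $\mathcal R_n$,
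$$n^{1/4}(\widehat\vartheta_r-\tfrac12)\xrightarrow{d}N(0,\tfrac12).$$
In contrast, Theorem 4.1.1 gives
$$n^{1/4}\big(\max_{r\in\mathcal R_n}\widehat\vartheta_r-\tfrac12\big)\xrightarrow{d}N\big(\sqrt{b/24},\tfrac12\big).$$

### 4.2 Separation of clusters

The longest block cluster at block size $r$ is
$$\mathcal L_n^*(r)=\max_{j\le n/r}\mathcal L(u_n^{-1}\boldsymbol X_{(j-1)r+1,jr}).$$
The function $h(x)=1-x+x\log x$ decreases from $1$ to $0$ on $[0,1]$.

**Theorem 4.2.1.** *Assume that $D_n/(\vartheta^2nr_n^-w_n^2)\to c\in(0,\infty)$. Then*
$$\frac1{r_n^-}\min_{r\in\mathcal R_n}\mathcal L_n^*(r)\xrightarrow{\mathbb P}h^{-1}(\min(c,1)).$$
*If $c>1$, there is a deterministic $L_n=n^{o(1)}$ such that $\min_{r\in\mathcal R_n}\mathcal L_n^*(r)\le L_n$ with probability tending to one.*

**Corollary 4.2.2.** *Assume in addition that $\gamma>0$ and $r_n^{\gamma+1}w_n/\log n\to\infty$.*

*(i) Along every deterministic sequence in $\mathcal R_n$, we have $\widetilde{\boldsymbol\nu}^*_{n,r}(\mathcal L^\gamma)\to\infty$ in probability.*

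*(ii) If $c<1$, then $\min_{r\in\mathcal R_n}\widetilde{\boldsymbol\nu}^*_{n,r}(\mathcal L^\gamma)\to\infty$ in probability.*

*(iii) Let $c>1$ and let $\widehat r_n$ minimize $\mathcal L_n^*$ over $\mathcal R_n$. For every $H\in\mathcal H(\gamma)$ and every deterministic $r_n'\ge n^\epsilon$ with $(r_n')^{\gamma+1}w_n\to0$,*
$$\widetilde{\boldsymbol\nu}^*_{n,\widehat r_n}(H)-\widetilde{\boldsymbol\nu}^*_{n,r_n'}(H)\xrightarrow{\mathbb P}0 .$$

In case (iii), the large blocks estimator is therefore consistent whenever the small blocks estimator is. For example, if $\gamma=1$ and $w_n=n^{-3/4}$, the transition occurs at $r_n^-\sim\sqrt n\log n/(2\vartheta^2)$.

## 5 Proofs I – uniformity in the block size

We write $R=r_n$ and $m=n/R$, and drop the subscript $n$ from $u,w,\lambda,\tau,D,r^-$. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. Set
$$a_n=R^\gamma\min\big(\lambda,\sqrt{\lambda\log n}\big),\qquad\text{so that}\qquad \frac{a_n^2}{nw}=\vartheta^2\tau\min(\lambda,\log n). \tag{5.1}$$

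### 5.1 Consequences of the mixing condition

A diagonal argument gives integers $\ell\to\infty$ such that $\ell=n^{o(1)}$ and $\beta_\ell$ is negligible. We use Berbee's lemma [2] in the following form. If $k$ random elements are functions of $\boldsymbol X$ on intervals at mutual distance at least $\ell$, they can be coupled with independent copies so that all agree outside an event of probability at most $k\beta_\ell$.

The next lemma collects two standard maximal inequalities, of Nemirovski and of Bennett type.

**Lemma 5.1.1.** *Let $T_\alpha=\sum_{i\le n}Y_{\alpha,i}$, where $\alpha$ ranges over a set $\mathcal A$ with $|\mathcal A|\le n^2$.*

*(a) If the vectors $(Y_{\alpha,i})_\alpha$ are independent and $|Y_{\alpha,i}|\le V_i$, then*
$$\mathbb E\max_\alpha|\overline{T_\alpha}|\le C\min\Big\{\sum_i\mathbb EV_i,\ \Big(\log(2|\mathcal A|)\sum_i\mathbb EV_i^2\Big)^{1/2}\Big\}.$$

*(b) Suppose that, for each $\alpha$, the summands are independent, $|Y_{\alpha,i}|\le1$ and $\sum_i\mathbb EY_{\alpha,i}^2\le v$. Then, for every $\sigma>0$,*
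$$\mathbb E\max_\alpha|\overline{T_\alpha}|\le\inf_{z>0}\frac{\log(2|\mathcal A|)+v(e^z-1-z)}z\le C_\sigma(1+n^\sigma\sqrt v).$$

*(c) Suppose that $|Y_{\alpha,i}|\le n^C$ and that $Y_{\alpha,i}$ is a function of the $\boldsymbol X_t$ with $|t-iq_\alpha|\le4q_\alpha$, where $q_\alpha\ge\ell$. Then (b) holds without independence, up to a constant factor and a negligible term. So does (a), if $q_\alpha$ does not depend on $\alpha$.*

*Proof.* The first bound in (a) is the triangle inequality. For the second, symmetrize. Conditionally on the summands, each Rademacher sum is sub-Gaussian with variance proxy $\sum_iV_i^2$. The sub-Gaussian maximal inequality and Jensen's inequality give the bound.

The first bound in (b) follows from $\mathbb Ee^{\pm z\overline{T_\alpha}}\le\exp\{v(e^z-1-z)\}$. For the second, choose $e^z-1=n^\sigma/\sqrt v$ and use
$$e^z-1-z\le z(e^z-1),\qquad z\ge\frac{\log(1+n^\sigma)}{\max(1,\sqrt v)}.$$

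For (c), split the sums according to $i$ modulo $9$ and apply Berbee's lemma. In case (b) this is done separately for each $\alpha$. The probability that any coupling fails is at most $Cn^3\beta_\ell$. ∎

### 5.2 Runs of exceedances

A *run* is a maximal set of exceedance times whose consecutive gaps are at most $\ell$. Its length is the number of integers it spans. Put $L=2\ell^2=n^{o(1)}$.

Within the span of a run, any $\ell$ consecutive integers include an exceedance time. Considering alternate intervals of length $\ell$, we see that a run longer than $L$ meets $[1,n]$ with probability at most
$$(n+L)\{(\ell w)^\ell+\ell\beta_\ell\}.$$
This is negligible, because $w\le n^{-\epsilon}$ for large $n$.

We therefore replace by zero all exceedances in runs longer than $L$. The modified sequence is stationary, and each of its coordinates depends on the original series within distance $2L$. Our statistics are bounded by a power of $n$, so the modification is negligible in $L^1$ as well. From now on, all runs have length at most $L$.

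Let $\xi_s$ indicate that a run starts at $s$. It is a function of $\boldsymbol X_{s-\ell,s+L+\ell}$. By (2.1), $p:=\mathbb E\xi_0\sim\vartheta w$. Distinct run starts are exceedance times more than $\ell$ apart. Mixing thus gives, for fixed $k$, distinct $s_1,\dots,s_k$ and large $n$,
$$
\mathbb E[\xi_{s_1}\cdots\xi_{s_k}]\le2w^k,\qquad |\mathbb E[\xi_s\xi_t]-p^2|\le\beta_\ell\quad\text{if }t-s>2L. \tag{5.2}
$$
If $M$ counts the run starts in an interval of length $q\le CR$, its $k$th factorial moment is at most $2(qw)^k$. Since $Rw\to0$,
$$\mathbb E[M^j\mathbf 1\{M\ge k\}]\le C_{j,k}(qw)^k. \tag{5.3}$$

### 5.3 Decomposition of a block

Fix $H\in\mathcal H(\gamma)$. If a run spans $[s,s']$, put $\phi_s=H(u^{-1}\boldsymbol X_{s,s'})$. Put $\phi_s=0$ if $\xi_s=0$. The runs statistic $A=\sum_{s=1}^n\phi_s$ does not depend on the block size.

For a block $I=(t-r,t]$ with $L\le r\le R$, let $N_I$ be the number of runs that meet $I$, and set
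$$
\Delta_I=H(u^{-1}\boldsymbol X_{t-r+1,t})-\sum_{s\in I}\phi_s,\qquad
\Delta_I^{(1)}=\Delta_I\mathbf 1\{N_I=1\},\qquad \Delta_I^{(2)}=\Delta_I\mathbf 1\{N_I\ge2\}.
$$
Let $B_I$ be the event that a run starts in $(t-r-L,t-r]\cup(t-L,t]$. Outside $B_I$, every run that meets $I$ is contained in $I$. Consequently,
$$
|\Delta_I^{(1)}|\le CL^\gamma\mathbf 1_{B_I},\qquad \mathbb P(B_I)\le2Lw,\qquad |\Delta_I^{(2)}|\le Cr^\gamma N_I(N_I-1). \tag{5.4}
$$
Summing over the disjoint blocks gives
$$S_r:=nw\,\widetilde{\boldsymbol\nu}^*_{n,r}(H)=A+S_r^{(1)}+S_r^{(2)}-e_r,\qquad S_r^{(k)}=\sum_I\Delta_I^{(k)}. \tag{5.5}$$
Here $e_r$ is the sum of the $\phi_s$ over the indices $s\le n$ not covered by a complete block.

The same decomposition holds for each of the $r$ translates of the grid. In all cases, $|e_r|$ is at most $CL^\gamma$ times the number of run starts in $[1,R]\cup(n-R,n]$, a number whose mean tends to zero.

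Apply Lemma 5.1.1(b),(c) to $S_r^{(1)}/(CL^\gamma)$ with $v=2Lnw/r^-$. Since $L=n^{o(1)}$, we obtain for every $\sigma>0$
$$
\mathbb E\max\big|\overline{S_r}-\overline A-\overline{S_r^{(2)}}\big|\le b_n:=C_\sigma\Big(L^\gamma+n^\sigma\sqrt{nw/r^-}\Big). \tag{5.6}
$$
The maximum is over all $r\in\mathcal R_n$ and all translates. We take $\sigma<\epsilon/2$, so that $b_n=o(\sqrt{nw})$.

### 5.4 Proofs of the upper bounds

*Proof of Theorem 3.1.1, (a)⇒(b).* Write $S_r^{(2)}=\sum_iY_{r,i}$, where $Y_{r,i}$ collects the blocks with right endpoint in $((i-1)R,iR]$. Let $M_i$ count the run starts in $((i-3)R,iR]$. Two distinct runs meet at most one common block of a given grid. Therefore (5.4) yields an envelope that is free of $r$:
$$|Y_{r,i}|\le CR^\gamma M_i(M_i-1).$$
There are $O(m)$ values of $i$, and $m(Rw)^2\asymp\lambda$. By (5.3) and Lemma 5.1.1(a),(c),
$$
\mathbb E\max_r\big|\overline{S_r^{(2)}}\big|\le Ca_n,\qquad \max_r\mathbb E\big|\overline{S_r^{(2)}}\big|\le CR^\gamma\min(\lambda,\sqrt\lambda). \tag{5.7}
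$$
The first bound, (5.1) and (5.6) give (b). ∎

The implication (b)⇒(c) is trivial. The implication (c)⇒(a) is proved in Section 6.4.

*Proof of Theorem 3.2.1.* The first assertion follows from (5.6) and the second bound in (5.7).

The sliding statistic is the average of the disjoint statistics over all translates of the grid. By (5.6), it suffices to show that
$$
\mathbb E\max_{r\in\mathcal R_n}|\overline{T_r}|\le CR^\gamma\min(\lambda,\sqrt\lambda),\qquad\text{where }T_r=\frac1r\sum_{t=r}^n\Delta^{(2)}_{(t-r,t]}. \tag{5.8}
$$
First restrict $r$ to $\mathcal R_n\cap(q/2,q]$, where $q=\lfloor R2^{-k}\rfloor\ge r^-$. Let $Y_{r,i}$ collect the terms of $T_r$ with $t\in((i-1)q,iq]$, and define $M_i$ with $q$ in place of $R$.

For $r<r'$, we have $\Delta^{(2)}_{(t-r,t]}=\Delta^{(2)}_{(t-r',t]}$ unless $(t-r',t-r]$ contains an exceedance time. This happens for at most $M_i(r'-r+L)$ values of $t$ in the $i$th group. The lower limit of summation affects at most $r'-r$ further terms. With $V_i=Cq^\gamma M_i^3\mathbf 1\{M_i\ge2\}$, it follows that
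$$|Y_{r,i}|\le V_i,\qquad |Y_{r,i}-Y_{r',i}|\le V_i\,\frac{r'-r+L}{q}.$$

Take a progression with step $L$ starting at the left end of the range. Apply Lemma 5.1.1(a),(c) with $|\mathcal A|=1$ to $T_r$ at its first point, and to each of the at most $q/L$ increments along it. Apply the lemma once more, with $|\mathcal A|\le n$, to the increments from the preceding point of the progression to an arbitrary $r$. With $\lambda(q)=nqw^2$, the expected maximum over the range is at most
$$
Cq^\gamma\min\big(\lambda(q),\sqrt{\lambda(q)}\big)\Big\{1+\frac qL\cdot\frac Lq+\frac Lq\sqrt{\log n}\Big\}.
$$
The expression in braces is bounded. Summing the geometric series in $k$ proves (5.8). ∎

## 6 Proofs II – extreme block sizes

Throughout this section $r^-/R\to a\in(0,1)$. Except in the proof of Corollary 4.2.2(iii), we take $H=\mathcal L^\gamma$.

### 6.1 Poisson approximation of close pairs

Define the point process of close pairs of runs, and a kernel, by
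$$
\Pi=\sum_{s=1}^n\sum_{g=1}^R\xi_s\xi_{s+g}\,\delta_{(s,g)},\qquad
\eta_r(s,g)=\mathbf 1\{\lceil s/r\rceil=\lceil(s+g)/r\rceil\},\qquad K_r(s,g)=g^\gamma\eta_r(s,g).
$$
Thus $\eta_r$ indicates that both members of the pair start in the same block. We write $\Pi(K_r)$ for the integral and $|\Pi|$ for the total mass. Put $\varsigma=1$ if $\gamma>0$ and $\varsigma=-1$ if $\gamma=0$.

**Proposition 6.1.1.** *On an extension of the probability space there is a Poisson process $\Pi'$ on $\{1,\dots,n\}\times\{1,\dots,R\}$, with intensity $p^2$ at each site, such that*
$$\mathbb P(\Pi\ne\Pi')\le C\lambda\big(\sqrt{Rw}+L/R\big) \tag{6.1}$$
*and*
$$\overline{S_r^{(2)}}=\varsigma\,\overline{\Pi'(K_r)}+o_P(a_n). \tag{6.2}$$
*Relation (6.2) holds uniformly over $\mathcal R_n$ if $\lambda\to\infty$, and along every deterministic sequence if $\lambda=O(1)$.*

*Proof.* **Step 1: reduction to $\Pi$.** For a block $I$, put
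$$Q_I=\sum_{s,t\in I,\ s<t}(t-s)^\gamma\xi_s\xi_t .$$
The difference $\Delta_I^{(2)}-\varsigma Q_I$ vanishes if $N_I\le1$. There are three other cases.

- If $N_I\ge3$, its modulus is at most $CR^\gamma N_I(N_I-1)$.
- If $N_I=2$ and $B_I$ does not occur, both runs lie in $I$. For $\gamma=0$ the difference is $1-2+1=0$. For $\gamma>0$ the cluster length exceeds the gap between the starts by at most $L$, so the modulus is at most $CR^\gamma(L/R)^{\min(\gamma,1)}$.
- If $N_I=2$ and $B_I$ occurs, the modulus is at most $CR^\gamma$. By (5.2), this case has probability at most $CLRw^2$.

Group the blocks as in Section 5.4. The first two cases have the envelope
$$CR^\gamma\big\{M_i^2\mathbf 1\{M_i\ge3\}+o(1)M_i(M_i-1)\big\}.$$
By (5.3) and Lemma 5.1.1(a),(c), their centered sum is $o_P(a_n)$ uniformly in $r$.

For the third case, Lemma 5.1.1(b),(c) bounds the expected maximum of the centered sum by
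$$C_\sigma R^\gamma\big(1+n^\sigma\sqrt{\lambda L/R}\big).$$
This is $o(a_n)$ if $\lambda\to\infty$ and $\sigma$ is small. For a single $r$, the $L^1$ norm is at most $CR^\gamma\lambda L/R$, which is $o(a_n)$ if $\lambda=O(1)$.

Finally, $\Pi(K_r)-\sum_IQ_I$ involves only pairs in $(n-R,n+R]$. Its expected maximum is at most $CR^\gamma(Rw)^2=o(a_n)$. This proves (6.2) with $\Pi$ in place of $\Pi'$.

**Step 2: coupling.** Cut $\{1,\dots,n\}$ alternately into long intervals of length $\lceil(Rw)^{-1/2}\rceil R$ and short intervals of length $3R$. The last interval may be incomplete. For such an interval $J$, let $\Pi_J$ be the restriction of $\Pi$ to $s\in J$. Let $\Pi_J'$ be Poisson with intensity $p^2$ on the same set, and put $q_J=|J|Rw^2\le CRw$.

Two distinct pairs involve three or four run starts. Hence (5.2) gives
$$\mathbb E|\Pi_J|\le Cq_J,\qquad \mathbb E\big[|\Pi_J|(|\Pi_J|-1)\big]\le C(|J|R^2w^3+q_J^2)\le Cq_JRw .$$
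The same bounds hold for $\Pi_J'$. Again by (5.2), the two mean measures differ by at most $Cq_JL/R$ in total variation.

Any point process $\Xi$ on a finite set satisfies
$$\sum_x\big|\mathbb P(\Xi=\delta_x)-\mathbb E\,\Xi(\{x\})\big|=\mathbb E\big[|\Xi|\mathbf 1\{|\Xi|\ge2\}\big]\le\mathbb E\big[|\Xi|(|\Xi|-1)\big].$$
So we can couple $\Pi_J$ and $\Pi_J'$ with failure probability at most $Cq_J(Rw+L/R)$. Since $k^2\le1+2k(k-1)$ for integers $k\ge0$, the variable $V_J=(|\Pi_J|+|\Pi_J'|)\mathbf 1\{\Pi_J\ne\Pi_J'\}$ satisfies
$$\mathbb EV_J\le\mathbb EV_J^2\le Cq_J(Rw+L/R).$$

By Berbee's lemma, outside a negligible event we may take the $\Pi_J$ on the long intervals to be independent. We perform their couplings independently. As $|\Pi_J(K_r)-\Pi_J'(K_r)|\le R^\gamma V_J$ and $\sum_Jq_J\le C\lambda$, Lemma 5.1.1(a) shows that the centered error is $o_P(a_n)$ uniformly in $r$.

On the short intervals, complete $\Pi'$ independently. There $\sum_Jq_J\le C\lambda\sqrt{Rw}$. Use Berbee's lemma and Lemma 5.1.1(a) for each process separately, with envelopes $R^\gamma|\Pi_J|$ and $R^\gamma|\Pi_J'|$. Both centered contributions are $o_P(a_n)$ uniformly in $r$.

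This proves (6.2). Adding the failure probabilities on the long intervals and the probabilities of a point on the short intervals gives (6.1). ∎

### 6.2 Comparison of two grids

An *arc* modulo $r$ is a set of cyclically consecutive residues. Note that $\eta_r(s,g)=1$ exactly when $s$ lies in a certain arc of $(r-g)_+$ residues.

**Lemma 6.2.1.** *Let $s$ be uniform on $\{1,\dots,n\}$. Let $r<r'$ belong to $\mathcal R_n$, and let $\Gamma,\Gamma'$ be arcs modulo $r,r'$. Uniformly in these choices and in $g\le R$,*
$$\mathbb P(s\bmod r\in\Gamma,\ s\bmod r'\in\Gamma')=\frac{|\Gamma||\Gamma'|}{rr'}+O\Big(\frac{r'-r}R+\frac R{m(r'-r)}\Big), \tag{6.3}$$
$$\mathbb P\big(\eta_r(s,g)\ne\eta_{r'}(s,g)\big)\le Cm\,\frac{r'-r}R. \tag{6.4}$$
*A single arc $\Gamma$ modulo $r\in\mathcal R_n$ has probability $|\Gamma|/r+O(1/m)$.*

*Proof.* The last statement follows by discarding an incomplete period.

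For (6.3), put $k=r'-r$ and $J=\lfloor n/r'\rfloor\asymp m$. With an error $O(1/m)$, we may write $s=i+jr'$ with independent uniform $i\in\{1,\dots,r'\}$ and $j\in\{0,\dots,J-1\}$. The residue modulo $r'$ is determined by $i$, while $s\equiv i+jk\pmod r$.

Fix $i$. The interval $[i,i+Jk)$ contains $Jk/r+O(1)$ complete periodic copies of $\Gamma$ and meets at most two more. Each complete copy contains $|\Gamma|/k+O(1)$ of the points $i+jk$. The proportion of values of $j$ that hit $\Gamma$ is therefore $|\Gamma|/r+O(k/r+r/(Jk))$. Averaging over $i$ gives (6.3).

If the indicators in (6.4) differ, then $s$ or $s+g$ lies in $(jr,jr']$ for some $j\le Cm$. These intervals have total length at most $Cm^2k$, and $n=mR$. ∎

Put $\delta=(\log n)^{-6}$. We use two arithmetic progressions of block sizes.

- A *packing* $\mathcal P$ has step $\lceil R/(m\delta)\rceil$ and runs through a subinterval of $\mathcal R_n$ of length $\delta R$. For distinct elements of $\mathcal P$, the error in (6.3) is $O(\delta)$.
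- The *net* $\mathcal N$ has step $\lceil\delta R/m\rceil$ and runs through $\mathcal R_n$, starting at $r^-$. Every admissible size is within $\delta R/m$ of an element of $\mathcal N$.

Their cardinalities are of order $\min(\delta R,\delta^2m)$ and $\min(R,m/\delta)$. Hence
$$\log|\mathcal P|\sim\log|\mathcal N|\sim D. \tag{6.5}$$

### 6.3 Proof of Theorem 4.1.1

**Step 1: the rate function.** Fix a sign. In this proof we write $\Lambda(z)$ for $\Lambda(\pm z)$ and $\Psi$ for $\Psi_\pm$. The function $\Lambda$ is smooth and strictly convex, with
$$\Lambda(0)=\Lambda'(0)=0,\qquad \Lambda''(0)=\frac1{(2\gamma+2)(2\gamma+3)}.$$
Put $\mathcal I(z)=z\Lambda'(z)-\Lambda(z)$. This is the integral over $x$ of the relative entropy of a tilted Bernoulli law with respect to the Bernoulli$(1-x)$ law. By monotone convergence, $\mathcal I$ increases on $[0,\infty)$ from $0$ to
$$\int_0^1\log\frac1{1-x}\,\mathrm dx=\int_0^1\log\frac1x\,\mathrm dx=1 .$$
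The derivative of $(c+\Lambda(z))/z$ is $(\mathcal I(z)-c)/z^2$. Therefore
$$\Psi(\mathcal I(z))=\Lambda'(z),\qquad \Psi(c)=\Lambda'(\infty)\quad\text{for }c\ge1 .$$
Computing $\Lambda'(\infty)$ gives (4.2). Moreover, $\Psi$ is concave and nondecreasing, and $\Psi(c)\sim\sqrt{2c\Lambda''(0)}$ as $c\to0$. With $c_n=D/\lambda$, it follows that $R^\gamma\lambda\Psi(c_n)\asymp a_n$.

**Step 2: conditioning on the gaps.** We have $R^\gamma\sqrt\lambda=o(a_n)$. The assumption on $R^{2\gamma+2}w$ then gives $b_n=o(a_n)$ for small $\sigma$. Also $\overline{\Pi'(K_R)}=O_P(R^\gamma\sqrt\lambda)$. By (5.6) and Proposition 6.1.1, it suffices to prove
$$\max_r\pm\overline{\Pi'(K_r)}=(1+o_P(1))R^\gamma\lambda\Psi(c_n). \tag{6.6}$$
The factor $\varsigma$ plays no role, since $\Psi_+=\Psi_-$ when $\gamma=0$.

Write $\Pi'=\sum_{i=1}^\kappa\delta_{(s_i,g_i)}$. Here $\kappa$ is Poisson with mean $p^2nR\sim\lambda$, and the positions $s_i$ and gaps $g_i$ are independent and uniform. Put
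$$x_i=g_i/R,\qquad \pi_r(g)=\mathbb P(\eta_r(s_1,g)=1)=(1-g/r)_++O(1/m).$$
Given $\kappa$ and the gaps, the mean of $\Pi'(K_r)$ is $\sum_ig_i^\gamma\pi_r(g_i)$. Since $\pi_r$ is monotone, the function $g^\gamma\pi_r(g)$ has supremum and total variation $O(R^\gamma)$. Apply summation by parts, and Doob's inequality for the Poisson counting process of the gaps. This shows that the centered conditional mean is $O_P(R^\gamma\sqrt\lambda)$ uniformly in $r$. It remains to study
$$Z_r=\pm\sum_{i=1}^\kappa x_i^\gamma\{\eta_r(s_i,g_i)-\pi_r(g_i)\},\qquad Z^*=\max_{r\in\mathcal R_n}Z_r .$$

The measure $\lambda^{-1}\sum_i\delta_{x_i}$ converges weakly, in probability, to Lebesgue measure on $[0,1]$. We may therefore treat $\kappa$ and the gaps as deterministic with this property. Only the positions are random from now on.

Changing one position changes $Z^*$ by at most one. McDiarmid's inequality [11] gives
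$$\mathbb P(|Z^*-\mathbb EZ^*|\ge y)\le2e^{-2y^2/\kappa},\qquad y>0. \tag{6.7}$$
Since $\sqrt\lambda=o(\lambda\Psi(c_n))$, it is enough to show that $\mathbb EZ^*\sim\lambda\Psi(c_n)$.

**Step 3: cumulants.** Let $f(\pi,z)=\log(1-\pi+\pi e^z)-\pi z$. Then
$$\Lambda_r(z):=\log\mathbb Ee^{zZ_r}=\sum_if\big(\pi_r(g_i),\pm zx_i^\gamma\big).$$
Both $f/z^2$ and $(\partial f/\partial z)/z$ extend continuously to $z=0$. Weak convergence is uniform over bounded equicontinuous families. Thus, with $\rho=r/R$, uniformly in $r\in\mathcal R_n$ and bounded $z>0$,
$$
\Lambda_r(z)=\lambda\rho\Lambda(\rho^\gamma z)+o(\lambda z^2),\qquad
\Lambda_r'(z)=\lambda\rho^{\gamma+1}\Lambda'(\rho^\gamma z)+o(\lambda z). \tag{6.8}
$$
Fix $\zeta\in(0,1)$. Define $z=z_n$ and $\mu=\mu_n$ by
$$\mathcal I(z)=(1-\zeta)\min(c_n,1),\qquad \mu=\lambda\Lambda'(z).$$
Then $z$ is bounded, $\lambda z^2\asymp\min(D,\lambda)\to\infty$ and $\mu\asymp\lambda z$. By the concavity of $\Psi$,
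$$(1-\zeta)\lambda\Psi(c_n)\le\mu\le\lambda\Psi(c_n). \tag{6.9}$$

**Step 4: the lower bound.** Take a packing $\mathcal P\subset[(1-\delta)R,R]$. Fix $\varepsilon>0$ and put $E_r=\{Z_r>\mu-\varepsilon\lambda z\}$.

For $r\in\mathcal P$, tilt the law of the positions by $e^{zZ_r}$. Under the tilted law, $Z_r$ has mean $\mu+o(\lambda z)$ by (6.8), and variance at most $\kappa=o(\lambda^2z^2)$. So $|Z_r-\mu|<\varepsilon\lambda z$ with tilted probability tending to one. Undoing the tilt gives
$$\mathbb P(E_r)\ge\exp\{-\lambda\mathcal I(z)-(\varepsilon+o(1))\lambda z^2\}.$$

Any two indicators $\eta,\eta'$ satisfy
$$\mathbb Ee^{y(\eta+\eta')}=\mathbb Ee^{y\eta}\,\mathbb Ee^{y\eta'}+(e^y-1)^2\operatorname{Cov}(\eta,\eta').$$
For distinct $r,r'\in\mathcal P$, the covariances are $O(\delta)$ by Lemma 6.2.1. Hence
$$\log\mathbb Ee^{z(Z_r+Z_{r'})}\le2\lambda\Lambda(z)+o(\lambda z^2),$$
and Markov's inequality gives
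$$\mathbb P(E_r\cap E_{r'})\le\exp\{-2\lambda\mathcal I(z)+(2\varepsilon+o(1))\lambda z^2\}.$$

Let $W=\sum_{r\in\mathcal P}\mathbf 1_{E_r}$. By (6.5), $|\mathcal P|\ge e^{\lambda\mathcal I(z)}$ for large $n$. Consequently,
$$\mathbb P(Z^*>\mu-\varepsilon\lambda z)\ge\frac{(\mathbb EW)^2}{\mathbb EW^2}\ge e^{-5\varepsilon\lambda z^2}.$$
Comparison with (6.7) yields $\mathbb EZ^*\ge\mu-C(\varepsilon+\sqrt\varepsilon)\lambda z$. Let $\varepsilon\to0$ and then $\zeta\to0$. By (6.9),
$$\liminf_{n\to\infty}\frac{\mathbb EZ^*}{\lambda\Psi(c_n)}\ge1 .$$

**Step 5: the upper bound.** Passing to subsequences, we may assume that either $c_n\ge1$ for all $n$, or $c_n<1$ for all $n$.

Let $c_n\ge1$. Use $0\le\eta_r(s,g)\le\mathbf 1\{g<r\}$. Uniformly in $r$ and up to $o(1)$, the ratio $Z_r/\lambda$ is at most
$$\int_0^\rho x^\gamma\frac x\rho\,\mathrm dx\qquad\text{or}\qquad\int_0^\rho x^\gamma\Big(1-\frac x\rho\Big)\mathrm dx,$$
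for the plus and the minus sign respectively. In both cases the integral is $\rho^{\gamma+1}\Psi(1)\le\Psi(c_n)$, as required.

Let $c_n<1$. Then $D=\lambda\mathcal I(z)/(1-\zeta)$. Since $\rho\Lambda(\rho^\gamma z)\le\Lambda(z)$, relations (6.5) and (6.8) give
$$\mathbb E\max_{r\in\mathcal N}Z_r\le\frac{\log|\mathcal N|+\lambda\Lambda(z)+o(\lambda z^2)}z\le(1+o(1))\frac\mu{1-\zeta}.$$
For $r\in\mathcal R_n$, let $r'$ be a nearest point of the net. By (6.4), Lemma 5.1.1(b) applies to the differences $Z_r-Z_{r'}$ with $v=C\delta\lambda$. Evaluate its first bound at $\Theta z$, where $\Theta$ is a large constant. As $\log n\asymp\lambda z^2$,
$$\mathbb E\max_r|Z_r-Z_{r'}|\le(C/\Theta+C_\Theta\delta)\lambda z .$$
Since $\Theta$ is arbitrary, this expectation is $o(\mu)$. Letting $\zeta\to0$ and using (6.9) proves the upper bound, and hence (6.6). ∎

### 6.4 Proofs of necessity

*Proof of Theorem 3.1.1, (c)⇒(a).* Suppose that (a) fails. By (5.1), $a_n/\sqrt{nw}$ is bounded away from zero along a subsequence. We show that the oscillation of $r\mapsto\mathbb G_{n,r}(\mathcal L^\gamma)$ does not tend to zero in probability. For this we may shrink the range so that $r^-=\lfloor(1-\epsilon)R\rfloor$. Along a further subsequence, either $\lambda\to\infty$ or $\lambda=O(1)$.

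Let $\lambda\to\infty$. We have $R^{2\gamma+2}w=R\tau\ge R/(C\log n)$, so Theorem 4.1.1 applies. It shows that the oscillation is at least of order $a_n/\sqrt{nw}$.

Let $\lambda=O(1)$. Then $a_n=R^\gamma\lambda$ for large $n$, and $\mathbb P(\Pi'=0)$ is bounded away from zero. Since $b_n=o(a_n)$, relations (5.6) and (6.2) give, on the event $\{\Pi'=0\}$,
$$\overline{S_R}-\overline{S_{r^-}}=-\varsigma\{\mathbb E\Pi'(K_R)-\mathbb E\Pi'(K_{r^-})\}+o_P(a_n).$$
Now $\mathbb E\Pi'(K_r)\sim p^2nr^{\gamma+1}/\{(\gamma+1)(\gamma+2)\}$, so the expression in braces is of exact order $a_n$. Thus (c) fails in both cases. ∎

*Proof of Corollary 3.1.2.* Sufficiency follows from Theorem 3.1.1(b).

For necessity, let $U_n\ge V_n$ be the maximum and the minimum of $\mathbb G_{n,r}(\mathcal L^\gamma)$ over $\mathcal R_n$. Each is attained at a data-driven block size. If they have the same limit law, then $\mathbb E[\arctan U_n-\arctan V_n]\to0$. By tightness, $U_n-V_n\to0$ in probability. This is statement (c) of the theorem, and (a) follows. ∎

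### 6.5 Proofs for the separation of clusters

*Proof of Theorem 4.2.1.* Here $\lambda\asymp\log n$ and $D\sim ca\lambda$. Since $Rw\asymp\sqrt{\lambda/m}$, the bound (6.1) tends to zero. We may therefore assume that $\Pi=\Pi'$.

Put $y_i=g_i/r^-$. With probability tending to one,
$$\kappa\le2\lambda,\qquad \min_iy_i\ge(\log n)^{-2}. \tag{6.10}$$
For fixed $x\in[0,1)$, Chebyshev's inequality for Poisson sums gives
$$\sum_{i:\,x<y_i<1}\log(1/y_i)=a\lambda\{h(x)+o_P(1)\}, \tag{6.11}$$
because $h(x)=\int_x^1\log(1/y)\,\mathrm dy$ and the variance is $O(\lambda)$. Also, with probability tending to one, no run starts in $(-L,0]$ and no $s_i$ exceeds $n-R$. The probabilities below are conditional on $\kappa$ and the gaps.

*Upper bound.* Fix $x\in[0,1)$ with $h(x)<c$, and take a packing $\mathcal P\subset[r^-,r^-+\delta R]$. Say that $r$ *splits* pair $i$ if a multiple of $r$ lies in $[s_i+L,s_i+g_i)$. The two runs of a split pair meet no common block.

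For $r\in\mathcal P$, splitting is an arc event of probability $\min(y_i,1)(1+O(\delta))$. Let $E_r$ be the event that $r$ splits all pairs with $y_i>x$. By (6.5) and (6.11),
$$\sum_{r\in\mathcal P}\mathbb P(E_r)=\exp\{a\lambda(c-h(x)+o(1))\}\to\infty .$$
By (6.3) and (6.10), uniformly over distinct $r,r'\in\mathcal P$,
$$\frac{\mathbb P(E_r\cap E_{r'})}{\mathbb P(E_r)\mathbb P(E_{r'})}\le(1+C\delta\log^4n)^\kappa\to1 .$$
Chebyshev's inequality shows that some $E_r$ occurs with probability tending to one.

For such an $r$, consider a block that meets at least two runs. The first and the last of them start less than $r+L\le R$ apart, so they form a point of $\Pi$. This pair is not split, and so its gap is at most $xr^-$. Hence
$$\mathcal L_n^*(r)\le xr^-+L .$$
If $c>1$, we may take $x=0$, which proves the last assertion of the theorem.

*Lower bound.* Let $c<1$ and fix $x\in(0,1)$ with $h(x)>c$. If $r'$ is a nearest point of $\mathcal N$ to $r$, then $|jr-jr'|\le C_0\delta R$ whenever $jr\le n+R$.

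Call pair $i$ *safe* for $r'$ if no multiple of $r'$ lies within distance $C_0\delta R$ of $[s_i,s_i+g_i]$. In that case $s_i$ and $s_i+g_i$ lie in one block of size $r$. A pair with $x<y_i<1$ is unsafe with probability at most $y_i(1+O(\delta))$. By (6.11), the probability that some $r'\in\mathcal N$ has no safe pair of this kind is at most
$$|\mathcal N|\exp\{-a\lambda(h(x)+o(1))\}\to0 .$$
Thus, with probability tending to one, $\mathcal L_n^*(r)\ge xr^-$ for all $r\in\mathcal R_n$. ∎

*Proof of Corollary 4.2.2.* We have $R^\gamma/(nw)\asymp R^{\gamma+1}w/\log n\to\infty$. A single block cluster whose length is of order $R$ therefore makes $\widetilde{\boldsymbol\nu}^*_{n,r}(\mathcal L^\gamma)$ diverge. Theorem 4.2.1 now gives (ii).

For a deterministic $r$, count the points of $\Pi'$ with $s\le n-R$, $g\ge r/2$ and $\eta_r(s,g)=1$. This number is Poisson with mean of order $\lambda\to\infty$, which gives (i).

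For (iii), with probability tending to one we have $\mathcal L_n^*(\widehat r_n)\le L$, while all gaps $g_i$ exceed $2L$ by (6.10). Then no block meets two runs, so $S^{(2)}_{\widehat r_n}=0$ for every $H\in\mathcal H(\gamma)$. By (5.4),
$$\max_{r\in\mathcal R_n}|\mathbb ES_r^{(1)}|\le CL^{\gamma+1}nw/r^-=o(nw).$$
Together with (5.5) and (5.6), this yields $S_{\widehat r_n}=A+o_P(nw)$. On the other hand, (5.3)–(5.5) give
$$\frac{\mathbb E|S_{r_n'}-A|}{nw}\le C\Big\{\frac{L^{\gamma+1}}{r_n'}+(r_n')^{\gamma+1}w+\frac{L^\gamma}{nw}\Big\}\to0 .$$
The two relations prove (iii). ∎
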